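# A doubly logarithmic threshold for population Monte Carlo with clipped weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples an iterated importance sampler needs when its target is a posterior distribution concentrated by $N$ observations. In dimension $K$, standard weights degenerate unless the population size $M$ is nearly of order $N^{K/2}$. The nonlinear population Monte Carlo (NPMC) algorithm of Koblents and Míguez clips the $M_T$ largest weights, with $M_T/M\to0$, and refits a Gaussian proposal. We prove that the dependence on $N$ then becomes doubly logarithmic. For regular models, log-concave or not, and $M=N^{o(1)}$, one can choose $M_T$ so that NPMC reaches the posterior in $O(\log N)$ iterations if and only if $M/\log\log N\to\infty$.

More precisely, there is a sharp transition at $(M_T-K+2)\log\log(M/M_T)=2\log\log N$. Above it, the number of iterations is asymptotic to $K\log N/(2\log(M/M_T))$. Below it, the number of iterations is at least $N^{1-o(1)}$. For fixed $M_T$ we also obtain the limiting probability of success in the critical window. None of these limits depends on the model.

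## 1 Introduction

Importance sampling (IS) becomes harder as data accumulate. A posterior based on $N$ observations of a $K$-dimensional parameter occupies a volume of order $N^{-K/2}$, so a fixed proposal needs about $N^{K/2}$ samples to represent it [1, 5]. A Laplace proposal avoids this cost, provided that the mode and the Hessian have been found by other means [19].

Population Monte Carlo (PMC) [4] learns the proposal from its own weighted samples, which fails if the first weights are already degenerate. Koblents and Míguez [14] identified a large $N$ as the main cause of this failure in low dimension. They proposed the nonlinear PMC (NPMC) algorithm, in which the weights are transformed before a Gaussian proposal is refitted. Their clipping transformation, related to truncated IS [13], flattens the $M_T$ largest of the $M$ weights.

The theory of NPMC does not explain its success. Consistency for $M_T/M\to0$ is proved in [14], and error rates are given in [15, 16], but these results concern one iteration with a fixed target and proposal. The recent bounds in [8] also concern a single stage. Analyses of adaptation such as [2, 6, 10] treat a fixed target and other update rules.

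For a very sharp target, NPMC behaves like the cross-entropy method [18], or a Gaussian estimation of distribution algorithm. Such methods are known to lose their variance and stop prematurely when placed on a slope [7, 9, 11]. We take this mechanism from that literature. We determine how often a finite population falls into it from a well-centred position, and we show that the importance weights do not repair the damage quickly.

The outcome is a phase transition governed by
$$\chi_N=\frac{(M_T-K+2)\,\log\log(M/M_T)}{2\log\log N}. \tag{1}$$
If $\liminf\chi_N>1$, NPMC reaches the posterior in $O(\log N)$ iterations. If $\limsup\chi_N<1$, it needs at least $N^{1-o(1)}$.

The form of (1) has a simple explanation. Put $\lambda=\log(M/M_T)$. Each iteration retains $M_T$ nearly uniform points from an ellipsoid around the mode and reduces the volume by about $e^{-\lambda}$. The next proposal can reach the mode only if the Mahalanobis distance to it is below $\sqrt{2\lambda}$. This distance is a Hotelling statistic with tail exponent $M_T-K$. A risk of about $\lambda^{-(M_T-K)/2}$ is therefore run about $\lambda^{-1}\log N$ times.

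Sections 2 and 3 give the notation and the problem. Section 4 describes the algorithm, and Section 5 contains the analysis. Section 6 discusses examples and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Notation

- A density and its measure share a symbol, and $(f,\mu)=\int f\,d\mu$. The standard Gaussian density on $\mathbb R^K$ is $\phi$, and the unit ball has volume $\omega_K$.
- Limits are taken as $N\to\infty$ with $K$ fixed, and inequalities are asserted for large $N$. Both $M$ and $M_T$ may depend on $N$.
- The observations are fixed. The symbols $\mathbb P$ and $E$ refer to the randomness of the algorithm.
- Positive constants $c,C$ may depend on the model and on parameters declared fixed. They never depend on $N$, $M$, $M_T$ or the current proposal. The symbols $o,O,o_P,O_P$ are uniform over the proposals under consideration.
- A superscript $+$ marks a quantity at the next iteration.
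- For a binomial variable $Z$ with mean $b$, we use the Chernoff bounds $\mathbb P\{Z\le b/2\}\le e^{-b/8}$, $\mathbb P\{Z\ge k\}\le(eb/k)^k$ and, for $t\le1$, $\mathbb P\{|Z-b|>tb\}\le2e^{-t^2b/3}$.

## 3 Problem Statement

Let $\pi_N(\theta)\propto p(\theta)p(y_1,\dots,y_N|\theta)$ be a posterior density on $\mathbb R^K$ with global mode $\hat\theta_N$. Write
$$\pi_N(\theta)=\pi_N(\hat\theta_N)\,e^{-NU_N(\theta)},$$
where $U_N$ may take the value $+\infty$. We assume throughout that, for some $a>0$ and all large $N$, the following hold.

**A1.** $|\hat\theta_N|\le1/a$, and $U_N(\theta)\ge a|\theta-\hat\theta_N|^2$ for every $\theta$.

**A2.** On the ball of radius $a$ around $\hat\theta_N$, the function $U_N$ is twice differentiable, and its Hessian has norm and Lipschitz constant at most $1/a$.

Secondary modes are allowed. By the uniform law of large numbers, A1 and A2 hold for almost every i.i.d. data sequence from a regular model. By this we mean an identifiable model on a compact parameter set, with a continuous and dominated log-likelihood and a bounded prior density. Near the true value, which is interior, the prior is positive and $C^3$, the log-likelihood has three dominated derivatives, and the Fisher information is nonsingular.

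The sampler starts from an arbitrary nondegenerate Gaussian $q_0$ that does not depend on $N$, and produces proposals $q_1,q_2,\dots$ For a fixed $\delta\in(0,1)$, we want to determine
$$\tau_N=\inf\{\ell:\ \|q_\ell-\pi_N\|_{TV}\le\delta\}.$$

## 4 Algorithm

### 4.1 Nonlinear PMC

We consider the algorithm of [14] with hard clipping. Iteration $\ell$ has four steps.

1. Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from $q_\ell$, and compute $w_i\propto\pi_N(\theta^{(i)})/q_\ell(\theta^{(i)})$.
2. Let $T$ be the $M_T$-th largest weight. Form the normalized weights $\bar w_i\propto\min(w_i,T)$ and the measure $\bar\pi_\ell=\sum_i\bar w_i\delta_{\theta^{(i)}}$.
3. Draw $M$ independent points from $\bar\pi_\ell$, and call their empirical measure $\tilde\pi_\ell$.
4. Let $q_{\ell+1}$ be the Gaussian with the mean and covariance of $\tilde\pi_\ell$.

If $T=0$ we use equal weights. Thus $\bar w_i\le1/M_T$ always. If the covariance in step 4 is singular, the run *collapses* and produces no further proposals.

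The $M_T$ samples with the largest weights are called the *elite*. The normalized effective sample size (NESS) is $1/(M\sum_i\bar w_i^2)$. We write $\hat\tau_N$ for the first iteration at which it exceeds $1/2$. Unlike $\tau_N$, this time is observable.

### 4.2 Degeneracy of the importance weights

Standard weights correspond to $M_T=1$. They fail for polynomial population sizes, and so does any rule that clips too few weights.

**Proposition 1.** *If $M_T\le K$, $M\to\infty$ and $M=o((N/\log N)^{K/2})$, then the run collapses at its first iteration with probability tending to one.*

**Proof:** See the end of Appendix B.

## 5 Convergence of nonlinear PMC

### 5.1 Notation and basic assumptions

In this section we assume
$$M_T\ge K+1,\qquad M_T/M\to0,\qquad \log M=o(\log N), \tag{2}$$
and abbreviate
$$n=M_T,\qquad \nu=n-K,\qquad \alpha=\frac nM=e^{-\lambda},\qquad L_N=\frac{K\log N}{2\lambda}.$$
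Then $\lambda\to\infty$, $L_N\to\infty$ and $n\le(K+1)\nu$.

The algorithm commutes with invertible affine maps, so we work with $x=(N\nabla^2U_N(\hat\theta_N))^{1/2}(\theta-\hat\theta_N)$. The target becomes $\pi_N\propto e^{-V}$, where $V(0)=0$, $\nabla V(0)=0$ and
$$V(x)\ge c|x|^2\ \text{ on }\mathbb R^K,\qquad \|\nabla^2V(x)-I\|\le\frac{C|x|}{\sqrt N}\ \text{ for }|x|\le c\sqrt N. \tag{3}$$
Dominated convergence gives $\int(1+|x|^2)|\pi_N-\phi|\to0$.

For a probability measure $\mu$ with mean $m$ and covariance $\Sigma$, define
$$\Phi=(|x|^2,\mu),\qquad \sigma^2=\min_{|e|=1,\ b\in\mathbb R}\big((e\cdot x-b)^2,\mu\big),\qquad \frac1{1+r^2}=\min_{\xi\in\mathbb R^K}\big((1-\xi\cdot x)^2,\mu\big), \tag{4}$$
and put $\kappa=\Phi/\sigma^2$. These quantities depend only on $(m,\Sigma)$. In particular, $\sigma^2$ is the least eigenvalue of $\Sigma$. When $\Sigma$ is nonsingular, $r^2=m^\top\Sigma^{-1}m\le\kappa$.

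Some coordinate has second moment at least $\Phi/K$. Hence every Gaussian $q$ satisfies
$$q(|x|^2\le t\Phi)\le C\sqrt t. \tag{5}$$
It follows that $\|q-\pi_N\|_{TV}\le\delta$ forces $\Phi\le C$.

The *elite radius* $\varrho$ of a proposal $q$ is defined by $\omega_K\varrho^Kq(0)=\alpha$. Since $\sigma^2\le(\det\Sigma)^{1/K}\le\Phi$,
$$\frac c\kappa\le\frac{\varrho^2}{\Phi}\,e^{(2\lambda-r^2)/K}\le C. \tag{6}$$
For a fixed $\epsilon\in(0,1)$, we call a proposal *regular* if
$$r^2\le2(1-\epsilon)\lambda,\qquad \kappa\le e^{\sqrt\lambda},\qquad \Phi\le\Phi_0.$$
The initial proposal is regular, with $\kappa_0=O(1)$, $\Phi_0\asymp N$ and $\varrho_0^2\asymp N\alpha^{2/K}$.

Finally, let $W=\sum_i\min(1,w_i/T)$. The NESS is at most $\alpha(W/n)^2$.

### 5.2 Approach to the posterior

We begin with an idealized elite.

**Lemma 1.** *Let $\sigma$ and $r$ be computed from the empirical measure of $k\ge K+1$ independent uniform points in the unit ball.*

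*(a) For all $t>0$, $\mathbb P\{r\ge1/t\}\le\mathbb P\{\sigma\le t\}\le(Ct)^{k-K}$, where $C$ depends only on $K$.*

*(b) The limit $c_{K,k}=\lim_{R\to\infty}R^{k-K}\,\mathbb P\{r>R\}$ exists in $(0,\infty)$.*

**Proof:** See Appendix A.

The next lemma transfers these estimates to the algorithm. Let $\mathcal A$ be the event
$$W\le2n,\qquad \kappa^+\le e^{\sqrt\lambda},\qquad |\log(\Phi^+/\varrho^2)|\le\sqrt\lambda.$$

**Lemma 2.** *Fix $b,u>0$, and perform one iteration from a regular proposal.*

*(a) If $\varrho\ge b$, then $W/n$, $\Phi^+/\varrho^2$ and $\varrho/\sigma^+$ are $O_P(1)$.*

*(b) If $\varrho\ge e^{8\lambda}$, then*
$$\mathbb P(\mathcal A^c)\le e^{-cn\sqrt\lambda}+C\varrho^{-1/4},\qquad \mathbb P\{(r^+)^2>u\lambda\}\le\lambda^{-(1-o(1))\nu/2}+C\varrho^{-1/4}.$$

*(c) If $\varrho\ge e^{8\lambda}$ and $n$ is fixed, then, with $p_N=c_{K,n}(2\lambda)^{-\nu/2}$,*
$$\mathbb P\{(r^+)^2>2u\lambda\}=(u^{-\nu/2}+o(1))p_N+O(\varrho^{-1/8}),$$
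$$\mathbb P\{\kappa^+>\lambda^{9/8}\}=o(p_N)+O(\varrho^{-1/8}).$$

**Proof:** See Appendix B.

Once the elite radius is below $e^{8\lambda}$, a bounded number of iterations suffices.

**Lemma 3.** *Start the algorithm from a regular proposal with $1\le\varrho\le e^{8\lambda}$. With probability tending to one, both $\tau_N$ and $\hat\tau_N$ are at most $8K+2$. Moreover, $(f_N,\bar\pi_{\hat\tau_N})-(f_N,\pi_N)\to0$ in probability whenever $|f_N(x)|\le C(1+|x|^2)$.*

**Proof:** See Appendix C.

Call a step from a regular proposal *good* if $\mathcal A$ occurs and $(r^+)^2\le2(1-\epsilon)\lambda$, and *bad* otherwise. By (6), a good step leads to a regular proposal and satisfies
$$\log\varrho_{\ell+1}^2-\log\varrho_\ell^2=-\frac{2\lambda-r_{\ell+1}^2}{K}+O(\sqrt\lambda)\in\Big[-3\lambda,\,-\frac{\epsilon\lambda}K\Big]. \tag{7}$$

The *descent* starts at $\ell=0$. It ends at the first bad step, or upon reaching $\varrho_\ell<e^{8\lambda}$ through good steps. In the latter case we say that it is *completed*, and Lemma 3 applies to its last proposal.

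By (7), the descent has $O(L_N)$ steps, and the sum of $\varrho_\ell^{-1/8}$ over these steps is deterministically $o(1)$. Lemma 2(b), with $u$ arbitrarily small, shows that the expected sum of $r_{\ell+1}^2$ over its good steps is $o(\lambda L_N)=o(\log N)$. Summing (7), we obtain
$$\log\varrho_\ell^2=\Big(1-\frac{\ell}{L_N}\Big)\log N+o_P(\log N), \tag{8}$$
uniformly over the indices that the descent reaches through good steps.

At those indices $\Phi_\ell\ge\varrho_\ell^2\to\infty$, and a good step has NESS at most $4\alpha$. Thus neither $\tau_N$ nor $\hat\tau_N$ occurs before the end of a completed descent. Together with (8) and Lemma 3, this gives
$$\tau_N/L_N\to1\ \text{ and }\ \hat\tau_N/L_N\to1\ \text{ in probability, on the event that the descent is completed.} \tag{9}$$

### 5.3 Loss of the mode

Multiply $V-|x|^2/2$ by a smooth cutoff at radius $c\sqrt N$, with $c$ small, and add back $|x|^2/2$. By (3), the resulting function $\widehat V$ satisfies
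$$\tfrac12I\preceq\nabla^2\widehat V\preceq2I,\qquad \tfrac14|x|^2\le\widehat V\le|x|^2\qquad\text{on }\mathbb R^K.$$
For some $c_1>0$, we also have $\{V\le t\}=\{\widehat V\le t\}$ for all $t\le3c_1N$.

Define the *spread* of a proposal by
$$s=|\Sigma^{1/2}\nabla\widehat V(m)|+\operatorname{tr}\Sigma.$$
Then $s\le2\Phi$ and $\widehat V(m)\le\Phi\le4\widehat V(m)+s$. We call a proposal

- *blind* if $q(|x|^2\le\lambda^{-1/4}\Phi)\le\alpha$;
- *stalled* if $s\le\lambda^{-3/5}\,\widehat V(m)$.

Either property causes a polynomial delay.

**Lemma 4.** *Fix $0<\gamma<\gamma'<1$.*

*(a) With probability tending to one, every proposal with $1\le\ell\le N^\gamma$ has $\Phi_\ell\le c_1N$.*

*(b) Let $\ell_0\ge1$ be a stopping time. The probability that $q_{\ell_0}$ is blind or stalled, with $\Phi_{\ell_0}\ge N^{\gamma'}$, and yet $\ell_0\le\tau_N\le N^\gamma$, tends to zero.*

**Proof:** See Appendix D.

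The last lemma places no restriction on the shape of the proposal.

**Lemma 5.** *(a) From any proposal, $E[\max\{0,\log(\Phi/\Phi^+)\}]\le3\lambda$.*

*(b) Fix $\gamma\in(0,1)$, and suppose that $n\log\lambda=O(\log\log N)$ and $N^\gamma\le\Phi\le c_1N$. With probability at least $(c/\sqrt\lambda)^n$, the run collapses or the next proposal is blind or stalled.*

**Proof:** See Appendix E.

### 5.4 The phase transition

The three theorems below assume A1, A2 and (2).

**Theorem 1.** *If $\liminf\chi_N>1$, then $\tau_N/L_N\to1$ and $\hat\tau_N/L_N\to1$ in probability. Moreover, for any measurable functions with $|f_N(\theta)|\le1+N|\theta-\hat\theta_N|^2$,*
$$(f_N,\bar\pi_{\hat\tau_N})-(f_N,\pi_N)\to0\quad\text{in probability}.$$

**Proof:** Take $\epsilon=1/2$. By Lemma 2(b), the probability of a bad step in the descent is at most $CL_N\lambda^{-(1-o(1))\nu/2}+o(1)$. The logarithm of the first term is
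$$\log\log N-(1-o(1))\frac{\nu+2}{2}\log\lambda,$$
which tends to $-\infty$. Now apply (9) and Lemma 3. ∎

**Theorem 2.** *Let $M_T$ be fixed, and suppose that*
$$\frac{c_{K,M_T}\,K\log N}{\big(2\log(M/M_T)\big)^{(M_T-K+2)/2}}\longrightarrow\Lambda\in[0,\infty].$$
*Then, for all $t>0$ and $\gamma\in(0,1)$,*
$$\mathbb P\{|\tau_N/L_N-1|\le t\}\to e^{-\Lambda},\qquad \limsup\,\mathbb P\{\tau_N\le N^\gamma\}\le e^{-(1-\gamma)\Lambda}.$$

**Proof:** The hypothesis says that $L_Np_N\to\Lambda$. Let $b_\ell$ be the conditional probability that step $\ell$ of the descent is bad, with $b_\ell=0$ after the descent has ended. During the descent, Lemma 2 gives
$$b_\ell=\big((1-\epsilon)^{-\nu/2}+o(1)\big)p_N+O(\varrho_\ell^{-1/8}). \tag{10}$$

*Lower bound.* We may assume $\Lambda<\infty$. The process
$$\mathbf 1\{\text{no bad step of the descent before }\ell\}\prod_{j<\ell}(1-b_j)^{-1}$$
is a martingale with mean one. Hence the probability of no such step before time $(1+\epsilon)L_N$ is at least
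$$\exp\{-(1+\epsilon)(1-\epsilon)^{-\nu/2}\Lambda\}-o(1).$$
By (8), the descent has ended by that time with probability tending to one. Using (9) and letting $\epsilon\to0$, we get $\liminf\mathbb P\{|\tau_N/L_N-1|\le t\}\ge e^{-\Lambda}$.

*Upper bound.* Fix $\gamma<\gamma'<\gamma''<1$. Follow the descent for $(1-\gamma'')L_N$ steps, abandoning it if good steps lead to $\varrho_\ell^2<N^{\gamma'}e^{\sqrt\lambda}$. By (8), abandonment has probability $o(1)$. Until then $\varrho_\ell^{-1/8}=o(p_N)$. By (10), the probability of seeing no bad step is therefore at most $e^{-(1-\gamma'')\Lambda}+o(1)$.

Call a step *fatal* if $\mathcal A$ occurs, $(r^+)^2>2(1+\epsilon)\lambda$ and $\kappa^+\le\lambda^{9/8}$. By Lemma 2, a bad step is fatal with conditional probability
$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{\nu/2}+o(1).$$

Consider the proposal after a fatal step, and put $d=\sigma(r-\sqrt{2\lambda})$. If $|x|\le d$, the projection of $\Sigma^{-1/2}(x-m)$ on the direction $-\Sigma^{-1/2}m$ is at least $\sqrt{2\lambda}$. Thus $q(|x|\le d)\le e^{-\lambda}=\alpha$. Moreover,
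$$d^2\ge c\lambda\Phi/\kappa\ge\lambda^{-1/4}\Phi.$$
This proposal is therefore blind, and it has $\Phi\ge N^{\gamma'}$.

By Lemma 4(b), a fatal step implies $\tau_N>N^\gamma$, except on an event of probability $o(1)$. Letting $\epsilon\to0$ and $\gamma''\to\gamma$ proves the second assertion. Letting $\gamma\to0$ completes the first. ∎

**Theorem 3.** *If $\limsup\chi_N<1$, then $\mathbb P\{\tau_N\le N^\gamma\}\to0$ for every $\gamma\in(0,1)$.*

**Proof:** Passing to subsequences, we may assume that $n$ is constant or tends to infinity. In the first case Theorem 2 applies with $\Lambda=\infty$.

In the second case, fix $\gamma'\in(\gamma,1)$ and put $L'=\lfloor\log N/(\lambda\log\lambda)\rfloor$. The hypothesis gives $L'\to\infty$ and $n\log\lambda=O(\log\log N)$.

Since $\lambda L'=o(\log N)$, Lemma 5(a), Markov's inequality and Lemma 4(a) show that all proposals with $1\le\ell\le L'$ satisfy $N^{\gamma'}\le\Phi_\ell\le c_1N$, with probability tending to one. Furthermore,
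$$\log\big(L'(c/\sqrt\lambda)^n\big)=\log\log N-(1+o(1))\frac{\nu+2}{2}\log\lambda\to\infty.$$
By Lemma 5(b), with probability tending to one, the run collapses or meets a blind or stalled proposal by time $L'$. Lemma 4(b) finishes the proof. ∎

**Corollary 1.** *Let $M\to\infty$ with $\log M=o(\log N)$.*

*(a) There is a choice $M_T=o(M)$ for which $\tau_N=O_P(\log N)$ if and only if $M/\log\log N\to\infty$.*

*(b) For every choice $M_T=o(M)$, the number $M\tau_N$ of likelihood evaluations satisfies $M\tau_N/(\log N\log\log N)\to\infty$ in probability. Suitable $M$ and $M_T$ make this divergence arbitrarily slow.*

**Proof:** If $M/\log\log N\to\infty$, take $M_T=\lceil\log\log N\rceil$. Then $\chi_N\to\infty$, and Theorem 1 gives both positive statements.

For the negative statements we pass to subsequences. By Proposition 1, we may assume $M_T\ge K+1$. If $M/\lambda=O(\log\log N)$, then $\chi_N=O(e^{-\lambda}\lambda\log\lambda)\to0$ and Theorem 3 applies. This proves (a), and also (b) in this case.

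Otherwise we may assume $M/(\lambda\log\log N)\to\infty$. Lemma 5(a) and (5) give $\mathbb P\{\tau_N\le t\lambda^{-1}\log N\}\le3t+o(1)$ for each $t>0$, which proves (b). ∎

## 6 Examples

### 6.1 A Gaussian mixture model

The first example in [14] is
$$p(y|\theta)=0.2\,\mathcal N(y;\theta_1,1)+0.8\,\mathcal N(y;\theta_2,1),$$
with true value $(0,2)$ and a Gaussian prior. Restrict the prior to any box with $(0,2)$ in its interior, and use the unrestricted prior as $q_0$.

The unequal mixture coefficients make the model identifiable, and the distinct means make the Fisher information nonsingular. Hence A1 and A2 hold almost surely. Since $K=2$, the transition occurs at
$$M_T\log\log(M/M_T)=2\log\log N.$$
Above it, NPMC needs asymptotically $\log N/\log(M/M_T)$ iterations. With standard weights, the same scheme collapses whenever $M\to\infty$ and $M=o(N/\log N)$.

### 6.2 A scalar parameter

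Let $K=1$ and $M_T=2$. For two uniform points in $[-1,1]$ we have $r=|x_1+x_2|/|x_1-x_2|$, so $\mathbb P\{r>R\}=1/(1+R)$ and $c_{1,2}=1$.

Consequently, if $2\log M\sim b(\log N)^{2/3}$, the probability of logarithmic convergence tends to $\exp(-b^{-3/2})$, for every regular scalar model.

## 7 Conclusion

We have determined how far clipping removes the degeneracy caused by many observations. It reduces the required population from a power of $N$ to just above $\log\log N$, and the total cost to just above $\log N\log\log N$ likelihood evaluations. Neither order can be improved by any choice $M_T=o(M)$. The obstruction is a rare iteration in which the elite lies close to a hyperplane that misses the mode.

The results concern a fixed dimension, exact likelihood evaluations and the regime $M_T/M\to0$ of [14]. Below the threshold we have proved only a lower bound on $\tau_N$, which may be infinite.

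## Appendix A. Proof of Lemma 1

**Part (a).** Since $|m|\le1$, we have $r\le1/\sigma$. We may assume $t\le1$.

Take a $t$-net of the pairs $(e,b)$ with $|e|=1$ and $|b|\le1$, having at most $Ct^{-K}$ elements. If $\sigma\le t$, some pair in the net satisfies $\sum_i(e\cdot x_i-b)^2\le9kt^2$.

The variables $e\cdot x_i$ are independent with densities bounded by $C$. A ball of radius $3t\sqrt k$ in $\mathbb R^k$ has volume at most $(Ct)^k$. A union bound gives $\mathbb P\{\sigma\le t\}\le C^kt^{k-K}$, and the claim follows from $k\le(K+1)(k-K)$.

**Part (b).** We use a multivariate form of the geometric argument for Student's statistic in [12].

Let $X$ be the $k\times K$ matrix with rows $x_i$. Let $\vartheta$ be the angle between $\mathbf 1=(1,\dots,1)^\top$ and the column space of $X$. By (4), $\sin^2\vartheta=1/(1+r^2)$.

A standard Gaussian $k\times K$ matrix has a polar decomposition $OA$, where $O$ is a uniform orthonormal frame independent of $A$. Its angle $\vartheta$ depends only on $O$, and $\sin^2\vartheta$ has the $\mathrm{Beta}((k-K)/2,K/2)$ law. In the Gaussian case, therefore, $R^{k-K}\mathbb P\{r>R\}$ has a finite positive limit.

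Let $h$ be the density of $X$ relative to the Gaussian matrix, and put $g(O)=E_A[h(OA)]$. Then
$$\mathbb P\{r(X)>R\}=E\big[g(O)\,\mathbf 1\{\cot\vartheta>R\}\big].$$
The function $h$ is bounded, and it is continuous wherever no row has norm one. For fixed $O$, almost surely no row of $OA$ has norm one. Thus $g$ is bounded and continuous. It is also positive, since $A$ is small with positive probability.

Given $\vartheta$, the frame $O$ has the law of $QO_\vartheta Q'$. Here $Q$ is a uniform orthogonal map fixing $\mathbf 1$, $Q'$ is an independent uniform orthogonal map of $\mathbb R^K$, and $O_\vartheta$ is a deterministic frame depending continuously on $\vartheta$. Hence $E[g(O)\mid\vartheta]$ has a positive finite limit as $\vartheta\to0$, which proves the claim. ∎

## Appendix B. Proof of Lemma 2

**Rescaling.** Put $\eta=e^{-\epsilon\lambda/(2K)}$. Regularity and (6) give $\varrho(1+r)/\sigma\le\eta$ and $\varrho\le\eta\sqrt N$.

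In the variable $y=x/\varrho$, a sample has density $\alpha e^{\psi(y)}/\omega_K$, where $\psi(y)=\log(q(\varrho y)/q(0))$. This function is a concave quadratic, with $\psi(0)=0$, $|\nabla\psi(0)|\le\eta$ and $\|\nabla^2\psi\|\le\eta^2$.

The weights are proportional to $e^{-\varrho^2S(y)}$, where
$$S(y)=\varrho^{-2}\big(V(\varrho y)+\psi(y)\big).$$
By (3) and $\varrho\ge b$, we have $S(0)=0$ and $|\nabla S(0)|\le C\eta$. Also,
$$S(y)\ge c|y|^2-C\eta^2\ \text{ on }\mathbb R^K,\qquad \|\nabla^2S(y)-I\|\le C\sqrt\eta\ \text{ for }|y|\le\eta^{-1/2}. \tag{11}$$

For $t\le2\lambda^2$, the set $D_t=\{S\le t\}$ is therefore convex and contained in a ball of radius $C\lambda$. On this set $\psi=o(1)$, and ties in $S$ have probability zero. If in addition $t\ge t_-:=e^{-\sqrt\lambda/3}$, then $D_t$ lies between two centred balls of radii $(1\pm o(1))\sqrt{2t}$.

**The elite.** Let $t_j$ be the $j$-th smallest sampled value of $S$. For $t\in[t_-,\lambda^2]$, the number of samples in $D_t$ is binomial with mean $(1+o(1))n(2t)^{K/2}$. Hence
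$$\mathbb P\{t_{n+1}\le t\}\le(C\sqrt t)^n\quad(t_-\le t\le1),\qquad \mathbb P\{t_{n+1}>t\}\le e^{-n\sqrt t/8}\quad(4\le t\le\lambda^2). \tag{12}$$

Condition on $t_{n+1}=t\in[t_-,\lambda^2]$. The elite points, listed in the order drawn, are independent with density proportional to $e^\psi\mathbf 1_{D_t}$. This density is at most $1+o(1)$ times the uniform density on the outer ball. It is at least $1-o(1)$ times the uniform density on the inner ball.

Put $j=\lceil ne^{-\lambda/2}\rceil$ and $k=n-j+1$, so that $k-K=(1-o(1))\nu$. For a set $J$ of $k$ elite points, let $\sigma_J$ and $r_J$ refer to its empirical measure $\mu_J$ in the variable $x$. Lemma 1(a) and a union bound over at most $2^n$ sets give, conditionally on $t$, for all $z>0$,
$$\mathbb P\{\min_J\sigma_J\le z\varrho\sqrt t\}\le(Cz)^{k-K},\qquad \mathbb P\{\max_Jr_J\ge1/z\}\le(Cz)^{k-K}. \tag{13}$$

**Resampling.** Suppose that $W\le An$, with $A$ fixed. Each elite point has normalized weight $1/W$.

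If $j$ elite points each receive fewer than $M/(2W)$ copies, their total count is below half its mean. The probability that this happens for some $j$ points is at most $2^n\exp(-ne^{\lambda/2}/(8A))$.

Otherwise $\tilde\pi\ge\mu_J/(4A)$ for some $J$, and (4) yields
$$(\sigma^+)^2\ge\frac{\sigma_J^2}{4A},\qquad 1+(r^+)^2\le4A(1+r_J^2). \tag{14}$$

**The remaining samples.** Let
$$Y=\sum_{i\text{ not elite}}e^{-\varrho^2(S(y_i)-t_n)}(1+|y_i|^2).$$
Then $W\le n+Y$. Given the samples, the expected contribution of non-elite points to $\Phi^+/\varrho^2$ is at most $Y/n$.

On $\{t_n\le A\}$, each exponential in $Y$ is at most $e^{-b^2(S(y_i)-A)}$. By (11), for fixed $A$,
$$E[Y\mathbf 1\{t_n\le A\}]\le C_An. \tag{15}$$

Now let $\varrho\ge e^{8\lambda}$, and condition on $t_n=t\le\lambda^2$. Each non-elite point has density at most $C\alpha e^{\eta|y|}$ on $D_t^c$.

By strong convexity, $D_{t+1/\varrho}$ lies within distance $2\varrho^{-1/2}$ of $D_t$. The shell between these sets thus has volume at most $C\lambda^K\varrho^{-1/2}$. Outside $D_{t+1/\varrho}$ we have $\varrho^2(S-t)\ge\varrho/2+S-\lambda^2$. Integrating over the two regions gives
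$$E[Y\mathbf 1\{t_n\le\lambda^2\}]\le Cn\big(\lambda^{K+2}\varrho^{-1/2}+e^{\lambda^2-\varrho/2}\big)\le n\varrho^{-1/4}. \tag{16}$$

**Part (a).** By (12), $t_{n+1}$ is bounded away from zero and infinity in probability. By (15), $Y/n=O_P(1)$. These facts bound $W/n$ and $\Phi^+/\varrho^2$. Then (13) and (14) bound $\varrho/\sigma^+$.

**Part (b).** Apply (12), (16), (14) with $A=2$, and (13) with $z=e^{-\sqrt\lambda/6}$. Outside an event of probability $e^{-cn\sqrt\lambda}+C\varrho^{-1/4}$, we obtain
$$W\le2n,\qquad \tfrac18e^{-2\sqrt\lambda/3}\varrho^2\le(\sigma^+)^2\le\Phi^+\le4\lambda^2\varrho^2.$$
These inequalities imply $\mathcal A$. The bound on $r^+$ follows from (14) and (13) with $z=C/\sqrt\lambda$.

**Part (c).** By (16), the probability that $t_n\le\lambda^2$ and a non-elite point is resampled is at most $M\varrho^{-1/4}\le n\varrho^{-1/8}$. On $\{W\le2n\}$, all elite counts lie within a factor $1\pm e^{-\lambda/4}$ of $M/W$, except with probability $2n\exp(-ce^{\lambda/2})$.

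Thus, outside an event of probability $o(p_N)+O(\varrho^{-1/8})$, the measure $\tilde\pi$ lies between $1-o(1)$ and $1+o(1)$ times the empirical measure of the elite. By (4), their values of $1+r^2$ and of $\kappa$ agree up to factors $1+o(1)$.

Both statistics are invariant under dilations, and $n$ is fixed. The comparison with the inner and outer balls therefore changes their tail probabilities only by factors $1+o(1)$. Lemma 1(b) gives the first estimate. In the unit ball $\kappa\le\sigma^{-2}$, so Lemma 1(a) bounds the relevant tail of $\kappa$ by $C\lambda^{-9\nu/16}=o(p_N)$. ∎

**Proof of Proposition 1.** We may assume that $n\le K$ is constant. The rescaling above uses only regularity, $\lambda\to\infty$ and $\varrho\ge b$. It therefore applies to $q_0$, for which $\varrho^2\asymp NM^{-2/K}\gg\log N$.

The points $y_i$ converge to a homogeneous Poisson process. By (11), $t_{K+1}-t_K$ then converges in law to a positive random variable. The conditional probability of resampling any point outside the best $K$ is at most $M^2e^{-\varrho^2(t_{K+1}-t_K)}=o_P(1)$. A measure on $K$ points has singular covariance. ∎

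## Appendix C. Proof of Lemma 3

Call a sequence of proposals *balanced* if $\kappa$ and $1/\Phi$ are bounded and $\Phi=o(N)$. Such proposals are regular, and $\varrho^2\asymp\alpha^{2/K}\Phi$. After passing to a subsequence, one of two cases holds.

*Case 1: $\varrho$ is bounded below.* By Lemma 2(a), the NESS tends to zero. The next proposal is balanced in probability, with $\Phi^+=O_P(\alpha^{2/K}\Phi)$.

*Case 2: $\varrho\to0$.* Then $Mq(0)/n\to\infty$. Take $w=e^{-V}/q$ and $|f|\le C(1+|x|^2)$. Split the sum $M^{-1}\sum_i\min(w_i,T)f(x_i)$ according to whether $|x_i|\le A$.

The outer part has expected absolute value at most $C\int_{|x|>A}(1+|x|^2)e^{-c|x|^2}dx$. This is uniformly small for large $A$.

On the inner part $w\le C_A/q(0)$, because $\Sigma^{-1}$ and $\Sigma^{-1}m$ are bounded. The unclipped inner sum has variance at most $C_A/(Mq(0))$. Clipping changes it by at most $C_An/(Mq(0))$.

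Hence the whole sum equals $\int fe^{-V}+o_P(1)$. Dividing by the same expression for $f=1$ gives
$$(f,\bar\pi)-(f,\pi_N)\to0\quad\text{in probability}.$$

The same truncation shows that $(f,\tilde\pi)-(f,\bar\pi)\to0$. Indeed, the inner part has conditional variance at most $C_A/M$, and the outer part has a small conditional absolute mean. In particular, $(m^+,\Sigma^+)\to(0,I)$.

*Iteration.* In both cases the next proposal is balanced in probability, and $\Phi^+=O_P(1+\alpha^{2/K}\Phi)$. In both cases the estimation error tends to zero in probability on the event that the NESS exceeds $1/2$. Since these statements hold along every deterministic balanced sequence, they also hold for proposals that are balanced in probability.

Now start as in the lemma. By Lemma 2(a), the first NESS tends to zero, and $q_1$ is balanced in probability with $\Phi_1=O_P(e^{16\lambda})$. After $8K$ more steps, $\Phi_{8K+1}=O_P(1)$. Case 2 then gives $(m_{8K+2},\Sigma_{8K+2})\to(0,I)$, which proves the bound on $\tau_N$.

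At iteration $8K+2$, all samples satisfy $|x|\le\log N$ with probability tending to one. On that ball $V=|x|^2/2+o(1)$. Also, $((\phi/q-1)^2,q)\to0$.

After multiplication by a common constant, the weights therefore satisfy $M^{-1}\sum_i(w_i-1)^2\to0$ in probability. This forces $T\ge1-o_P(1)$, so the clipped weights satisfy the same relation, and the NESS tends to one. Thus $\hat\tau_N\le8K+2$ with probability tending to one. A union bound over these finitely many iterations gives consistency at $\hat\tau_N$. ∎

## Appendix D. Proof of Lemma 4

**Preliminary bounds.** Since $\bar w_i\le1/n$, every measurable set $A$ satisfies
$$E[\tilde\pi(A)]\le\min\{1,\,q(A)/\alpha\}. \tag{17}$$
Write $z=\Sigma^{-1/2}(x-m)$. Integrating Gaussian tails in (17) gives $E(|z|^4,\tilde\pi)\le C\lambda^2$.

Put $B=\log^2N$, and let $V_{(n)}$ be the $n$-th smallest sampled value of $V$. We claim that
$$\mathbb P\{\tilde\pi\text{ is supported in }\{V\le V_{(n)}+B\}\}\ge1-1/N. \tag{18}$$
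Indeed, all samples have $|z|^2\le B$, except with probability $CMe^{-B/4}$. Since $w\propto e^{-V+|z|^2/2}$, a sample with $V>V_{(n)}+B$ then has $w/T\le e^{-B/2}$. The probability of resampling any such point is at most $M^2e^{-B/2}$.

For $v\in\mathbb R$ and $x_*\in\mathbb R^K$, define
$$\Gamma(x)=|\widehat V(x)-v|+|x-x_*|^2,\qquad \|\Gamma\|=(\Gamma^2,\tilde\pi)^{1/2}.$$
Then
$$s^+\le6\|\Gamma\|,\qquad |\widehat V(m^+)-v|\le\|\Gamma\|. \tag{19}$$

To see this, note that the first-order Taylor remainder of $\widehat V$ at $m^+$ lies in $[0,|x-m^+|^2]$. Its mean under $\tilde\pi$ is at most $\operatorname{tr}\Sigma^+\le(|x-x_*|^2,\tilde\pi)$, which gives the second bound. Its $L^2(\tilde\pi)$ norm is at most $4\|\Gamma\|$. The standard deviation of $\nabla\widehat V(m^+)\cdot x$ is therefore at most $5\|\Gamma\|$, and adding $\operatorname{tr}\Sigma^+$ gives the first bound.

With $x_*=m$ and $v=\widehat V(m)$, we have $\Gamma\le s(|z|+2|z|^2)$. Put $\Delta=\widehat V(m^+)-\widehat V(m)$. Convexity gives $\Delta\ge-s\,(|z|,\tilde\pi)$. Hence
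$$E[(s^+)^2]\le C\lambda^2s^2,\qquad E|\Delta|\le C\lambda s,\qquad E[\max(-\Delta,0)]\le C\sqrt\lambda\,s. \tag{20}$$

**The effect of selection.** Let $F(t)=q(\widehat V\le t)$. Marginals of log-concave functions are log-concave [17], so $F$ is log-concave. Suppose that $v>0$, $\beta\ge\alpha$ and $D>0$ satisfy
$$F(v-t)\le\beta e^{-t/D}\qquad\text{for all }t\ge0. \tag{21}$$

Let $H=\{\widehat V\le v+B\}$, let $x_*$ maximize $q$ on $H$, and let $\mathcal E_v$ be the event $\tilde\pi(H)=1$.

Take $x\in H$ with $|x-x_*|^2\ge16(B+t)$. By strong convexity, the midpoint $x'=(x+x_*)/2$ has $\widehat V(x')\le v-t$. By log-concavity, $q(x')\ge q(x)$. A change of variables shows that such points $x$ have $q$-measure at most $2^KF(v-t)$. Consequently,
$$q\big(H\cap\{\Gamma>17(B+t)\}\big)\le(2^K+1)\beta e^{-t/D}.$$
Inserting this into (17) and integrating in $t$, we obtain
$$E[\mathbf 1_{\mathcal E_v}\|\Gamma\|]\le C\big(B+D\log(e\beta/\alpha)\big). \tag{22}$$

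**Contraction of the spread.** Assume $\Phi\le c_1N$. Choose $v$ with $F(v)=\beta=\alpha\lambda$, and let $v'$ be the median of $\widehat V$ under $q$. Since $\log(1/(2\beta))\ge\lambda/2$, log-concavity gives (21) with $D=2(v'-v)/\lambda$.

Markov's inequality gives $v'\le2\Phi$ and $v'\le\widehat V(m)+2s$. Convexity gives $F(\widehat V(m)-s\sqrt{2\lambda})\le\alpha$, so $v\ge\widehat V(m)-s\sqrt{2\lambda}$. Thus (22) becomes
$$E[\mathbf 1_{\mathcal E_v}\|\Gamma\|]\le CB+C\log\lambda\,\min\Big\{\frac s{\sqrt\lambda},\frac\Phi\lambda\Big\}. \tag{23}$$

The sublevel sets of $V$ and $\widehat V$ agree up to level $v+B$. The number of samples with $V\le v$ has mean $n\lambda$. By (18), $\mathbb P(\mathcal E_v^c)\le e^{-n\lambda/8}+1/N$.

Use (19) and (23) on $\mathcal E_v$. On its complement, use (20) and the Cauchy–Schwarz inequality. This gives
$$E[s^+]\le s/2+CB. \tag{24}$$

Start at a stopping time $\ell_0$, and follow the run until time $N^\gamma$, collapse, or the first index with $\Phi>c_1N$, whichever comes first. Summing (24) over this period, including its last index, gives
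$$E\Big[\sum_\ell s_\ell\ \Big|\ q_{\ell_0}\Big]\le2s_{\ell_0}+CBN^\gamma. \tag{25}$$

**Part (a).** Take $\ell_0=1$. By (20), (25) and $\Phi\le4\widehat V(m)+s$, the maximum of $\Phi_\ell$ over this period has conditional mean at most $C\lambda(\Phi_1+BN^\gamma)$. Lemma 2(a) gives $\Phi_1=O_P(N\alpha^{2/K})$, so this bound is $o_P(N)$. Markov's inequality proves the claim.

**Part (b).** By part (a), we may disregard exits above $c_1N$.

First consider a stalled proposal with $v_0:=\widehat V(m)\ge N^{\gamma'-o(1)}$. This covers stalled proposals with $\Phi\ge N^{\gamma'}$, for which $v_0\ge\Phi/5$. By (20) and (25), the total decrease of $\widehat V(m_\ell)$ has conditional mean at most
$$C\sqrt\lambda\,\big(\lambda^{-3/5}v_0+BN^\gamma\big)=o(v_0).$$
With probability tending to one, all later proposals up to time $N^\gamma$ therefore have $\Phi_\ell\ge v_0/2$. By (5), none of them is within $\delta$ of $\pi_N$.

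Now consider a blind proposal with $\Phi\ge N^{\gamma'}$, and let $v$ be as in (23). The set $\{\widehat V\le v\}$ has mass greater than $\alpha$ and lies in $\{|x|^2\le4v\}$. Hence $4v\ge\lambda^{-1/4}\Phi$.

By (23), with probability tending to one,
$$\|\Gamma\|\le\lambda^{-7/8}\Phi\le4\lambda^{-5/8}v.$$
By (19), the next proposal, if there is one, is stalled and has $\widehat V(m^+)\ge v/2\ge N^{\gamma'-o(1)}$. The previous case applies. ∎

## Appendix E. Proof of Lemma 5

**Part (a).** If $\Phi^+\le t\Phi$, then $\tilde\pi(|x|^2\le2t\Phi)\ge1/2$. By (17) and (5), this has probability at most $C\sqrt t/\alpha$. Integration gives the bound $2\lambda+C\le3\lambda$.

**Part (b).** Choose $v$ with $F(v)=\alpha$. By (5), $v\ge c\alpha^2\Phi\ge N^{\gamma/2}$. Also $v\le2\Phi$, so the sublevel sets of $V$ and $\widehat V$ agree up to level $v+B$.

For a set $A\subset\{\widehat V\le v\}$, consider the event that exactly $n$ samples fall in $A$ and all others fall outside $\{\widehat V\le v\}$. Its probability is
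$$\binom Mn q(A)^n(1-\alpha)^{M-n}\ge\big(e^{-2}q(A)/\alpha\big)^n. \tag{26}$$
Because $n\log\lambda=O(\log\log N)$, errors that decay as a power of $N$ are negligible compared with $(c/\sqrt\lambda)^n$.

*Case 1: $F(v-B)<\alpha/2$.* Log-concavity gives (21) with $\beta=2\alpha$ and $D=B/\log2$. By (18) and (26), $\mathbb P(\mathcal E_v)\ge e^{-2n}-1/N$. By (22), the event $\|\Gamma\|\le N^{\gamma/4}$ then has probability at least $e^{-2n}/2$. On this event, (19) shows that the run collapses or the next proposal is stalled.

*Case 2: $F(v-B)\ge\alpha/2$.* Let $\mu$ be $q$ conditioned on $\{\widehat V\le v-B\}$, and choose $d$ with $\mu(|x|\le d)=2/3$.

Borell's lemma [3] states that if a log-concave probability measure gives mass $p>1/2$ to a symmetric convex set, then the complement of its dilation by $t\ge1$ has mass at most $p((1-p)/p)^{(t+1)/2}$. Thus $\mu(d<|x|\le3d)\ge1/6$.

Each point of this shell has $e\cdot x\ge d/\sqrt K$ for one of the $2K$ signed coordinate vectors $e$. Divide $[d/\sqrt K,3d]$ into $O(\sqrt\lambda)$ intervals of length at most $d/(4\sqrt{K\lambda})$. For some $e$ and some interval $I$, the set
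$$A=\{\widehat V\le v-B,\ |x|\le3d,\ e\cdot x\in I\}$$
has $q(A)\ge c\alpha/\sqrt\lambda$.

By (26) and (18), $\tilde\pi$ is supported in $A$ with probability at least $(c/\sqrt\lambda)^n$. On that event,
$$\Phi^+\le9d^2,\qquad e\cdot m^+\ge\frac d{\sqrt K},\qquad e^\top\Sigma^+e\le\frac{d^2}{16K\lambda}.$$
Unless the run collapses, it follows that $q^+(|x|\le d/(2\sqrt K))\le e^{-2\lambda}\le\alpha$. Since $d^2/(4K)\ge\lambda^{-1/4}\Phi^+$, the next proposal is blind. ∎
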